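\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T5]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\LW}{\mathrm{LW}}
\newcommand{\Opt}{\mathrm{OPT}}
\newcommand{\PoA}{\mathrm{PoA}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Rp}{\mathbb{R}_{\ge 0}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}

\title{Efficiency versus Existence of Pure Equilibria\\ in Auto-Bidding Advertising}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A bound on the price of anarchy (PoA) of pure Nash equilibria says nothing about a market that has no such equilibrium. We study this tension for the liquid welfare of auto-bidding agents with concave valuations, budgets and return-on-spend constraints. A recent proportional mechanism has PoA at most $1+\frac{1}{n-1}$ for $n$ agents. We show that its equilibria need not exist, and we determine how far this can be repaired.

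To each market we attach a number $\kappa\in[0,1]$, given by a min--max formula. Every mechanism with non-negative payments that has a pure equilibrium in that market has PoA at least $1+\kappa$. This bound is exact. For every $\epsilon>0$, a single proportional mechanism, in which agents also quote tariffs to each other, has PoA at most $1+\epsilon$ and has a pure equilibrium in every market with $\kappa\le\epsilon$.

If supply is fixed and the agents are i.i.d.\ with bounded value per unit, then mechanisms with PoA at most a constant below $2$ almost surely have no pure equilibrium once $n$ is large. If valuations have elasticity at most $\eta<1$, then the best PoA compatible with existence is $1+\eta(1-\eta)^{(1-\eta)/\eta}$, up to an additive $1/n$. Finally, for Leontief valuations it is NP-hard to tell whether $\kappa$ is close to $1$ or close to $0$.
\end{abstract}

\section{Introduction}\label{sec:intro}

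Many advertisers now leave their bidding to software. An advertiser states an objective, a budget and a target return on spend, and an auto-bidding agent competes in the platform's auctions on its behalf \cite{ABM19,Survey}. These auctions are commonly judged by the welfare of their worst pure equilibrium. A designer can improve this measure by making equilibria better, but also by making the bad ones disappear. The second route is particularly easy in auto-bidding, since high payments violate the agents' constraints. It may, however, leave a market with no equilibrium at all. This paper determines which markets must be given up in exchange for a given efficiency guarantee.

\subsection{Model and Definitions}

We use the model of Nguyễn Kim Thắng \cite{Thang26}, without requiring differentiability and with a wider class of mechanisms. There are $n\ge2$ agents and $m\ge1$ divisible items in unit supply. A \emph{bundle} is a point of $[0,1]^m$, and $\one$ is the bundle containing everything. An \emph{allocation} $d=(d_1,\dots,d_n)$ consists of bundles with $\sum_i d_{ij}\le1$ for every item $j$. It is \emph{complete} if equality holds for every $j$. We write $x^+=\max\{x,0\}$.

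\subparagraph{Agents' objectives and constraints.}
The \emph{type} of agent $i$ consists of a continuous, concave, non-decreasing valuation $v_i:[0,1]^m\to\Rp$, a budget $W_i\in(0,\infty]$, and a parameter $\rho_i\in[0,1]$. When it receives bundle $y$ and pays $q$, its objective is $v_i(y)-\rho_iq$. Thus $\rho_i=0$ gives a valuation maximizer, $\rho_i=1$ a utility maximizer, and other values give hybrid agents. The agent is subject to the constraints $q\le W_i$ (\textsc{Budget}) and $q\le v_i(y)$ (\textsc{RoS}). In terms of the \emph{liquid valuation}
\[
\ell_i(y)=\min\{W_i,v_i(y)\},
\]
the outcome $(y,q)$ is \emph{feasible} for agent $i$ if and only if $q\le\ell_i(y)$. A \emph{market} $I$ is a profile of types whose valuations are not all identically zero. It is \emph{linear} if every $v_i$ is a linear function.

\subparagraph{Auction objective.}
The \emph{liquid welfare} of an allocation is $\LW(d)=\sum_i\ell_i(d_i)$. For a set $S$ of agents, $\Opt(S)$ is the maximum of $\sum_{i\in S}\ell_i(d_i)$ over all allocations. We write $\Opt$ when $S$ contains all agents.

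\subparagraph{Mechanisms, equilibria and the PoA.}
A \emph{mechanism} for $n$ agents and $m$ items gives each agent an arbitrary set of messages. It maps each message profile to an allocation $d$ and payments $p_1,\dots,p_n\ge0$. We assume no anonymity, monotonicity or continuity. Payments may exceed bids, losers may pay, and items may be sold jointly.

An \emph{equilibrium} always means a pure Nash equilibrium: every agent's outcome is feasible, and no unilateral deviation gives a feasible outcome with a strictly larger objective. A mechanism $M$ \emph{serves} a market if it has an equilibrium there. For a class $\cC$ of markets, $\PoA_{\cC}(M)$ is the supremum of $\Opt/\LW(d)$ over all markets in $\cC$ and all their equilibria. We omit the subscript for the class of all markets.

A class is \emph{closed} if it is preserved by multiplying one valuation by a constant $K\ge1$ and by lowering one budget. The classes of all markets, of markets with differentiable valuations, and of linear markets are closed.

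\subsection{State of the Art and Our Contributions}

The factor $2$ recurs throughout this area. It is the PoA of second-price and first-price auctions with \textsc{RoS}-constrained valuation maximizers \cite{ABM19,LMP23}, and of the standard proportional mechanism \cite{CV21,Thang26}. Under natural axioms, randomized auctions cannot improve on it as $n\to\infty$ \cite{Mehta22,LMP23}. For one divisible item and utility maximizers with budgets, Caragiannis and Voudouris \cite{CV21} proved a lower bound of $2-1/n$.

In contrast, \cite{Thang26} gives a proportional mechanism with PoA at most $1+\epsilon$ for any $\epsilon\ge1/(n-1)$, and attributes the improvement to payments that may exceed bids. The argument of \cite{CV21}, however, does not compare payments with bids. It starts from an equilibrium of one particular market. We show in Proposition~\ref{prop:none} that, for $\epsilon<1$, the mechanism of \cite{Thang26} has no equilibrium in that market, contrary to the existence claim in \cite[Proposition~1]{Thang26}. Its guarantee is therefore conditional on existence, and the natural way to improve it is to serve more markets.

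\begin{quote}\centering\em
Which markets can be served by a mechanism whose PoA is at most $1+\epsilon$?
\end{quote}

The answer depends on one number. Define the \emph{gain} against an allocation $d$, and the \emph{contention} of a market $I$, by
\begin{equation}\label{eq:kappa}
G(d)=\max_{S\subseteq\{1,\dots,n\}}\Bigl\{\Opt(S)-\sum_{i\in S}\ell_i(d_i)\Bigr\},
\qquad
\kappa(I)=\min_{d:\ \LW(d)>0}\frac{G(d)}{\LW(d)} .
\end{equation}
Thus $\kappa(I)\le\epsilon$ means that, at some allocation, no group of agents could gain more than an $\epsilon$ fraction of the liquid welfare by seizing the entire supply. The contention does not depend on the parameters $\rho_i$. Our results are as follows; see also Table~\ref{tab:results}.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l||c|c|}
\hline
Markets that must be served & Infimum of the PoA & Reference\\
\hline\hline
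$n$ identical linear agents, no budgets & at least $2-1/n$ & \cite{CV21}\\
\hline
any given market $I$ & $1+\kappa(I)$ & Theorems \ref{thm:lower}, \ref{thm:upper}\\
\hline
i.i.d.\ agents, bounded unit values, fixed supply & tends to $2$ almost surely & Theorem \ref{thm:thick}\\
\hline
all markets of elasticity at most $\eta$ & in $[\,1+c_\eta-\frac1n,\ 1+c_\eta\,]$ & Theorem \ref{thm:elastic}\\
\hline
\end{tabular}
\caption{The best PoA compatible with existence. Here $c_\eta=\eta(1-\eta)^{(1-\eta)/\eta}$.}
\label{tab:results}
\end{table}

\begin{enumerate}
\item \emph{An exact lower bound for every market.} A mechanism that serves $I$ has PoA at least $1+\kappa(I)$ (Theorem~\ref{thm:lower}). Conversely, for each $\epsilon>0$ we construct one mechanism with PoA at most $1+\epsilon$ that serves all markets of contention at most $\epsilon$ (Theorem~\ref{thm:upper}). It thus serves every market that any mechanism with this guarantee can serve. Its allocation is proportional, but its messages include tariffs and its payments couple the items.

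\item \emph{Adding agents does not help.} Fix the supply and draw the agents independently from any distribution with bounded value per unit. Then the contention tends to $1$ almost surely (Theorem~\ref{thm:thick}). In such markets, every guarantee of the form $2-\delta$ with constant $\delta>0$ is eventually vacuous, and so is every guarantee of the form $1+O(1/n)$.

\item \emph{Diminishing returns do help.} For valuations of elasticity at most $\eta<1$, the best PoA with guaranteed existence is $1+c_\eta$, up to an additive $1/n$ (Theorem~\ref{thm:elastic}). This value is $5/4$ for $\eta=1/2$ and about $1+\eta/e$ for small $\eta$. Independent proportional auctions with two numbers per agent and item achieve $1+\eta$ (Theorem~\ref{thm:modified}).

\item \emph{A computational barrier.} For every constant $\delta\in(0,1/2)$, it is NP-hard to distinguish $\kappa\ge1-\delta$ from $\kappa\le\delta$ in markets with Leontief valuations (Theorem~\ref{thm:hard}). Unless $\mathrm{NP}=\mathrm{coNP}$, mechanisms with efficiently verifiable equilibria and PoA below $2-\delta$ must therefore give up some markets that can be served with PoA $1+\delta$. For linear markets, a polynomial-time mechanism loses only a factor $4$ in $\epsilon$ (Proposition~\ref{prop:linear}).
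\end{enumerate}

Our lower bound develops the idea of \cite{CV21} of making agents budget-constrained without disturbing an equilibrium. They apply it to one symmetric market of utility maximizers and add constants to the valuations. We use a transformation that works for every market, coalition and hybrid objective, and that preserves linearity. Our mechanisms keep the central idea of \cite{Thang26}, which is to collect $1/\epsilon$ times a bound on the lost welfare. We replace the item prices of that paper by a bound that matches our lower bound, and we divide the bill differently.

\subsection{Further Related Works}

\subparagraph{Auto-bidding and proportional mechanisms.}
Liquid welfare guarantees for specific auctions with budgets appear in \cite{LMZ24,CKK25,KST26}. The PoA of proportional allocation was first studied in \cite{JT04}; see \cite{CST16} for several items and budgets. Without budgets, other payment rules give full or almost full efficiency \cite{MB06,CFS26}.

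\subparagraph{Existence and implementation.}
Pure equilibria of simultaneous first-price auctions correspond to Walrasian equilibria \cite{HKMN11}, so they too are efficient when they exist. Gul and Stacchetti \cite{GS99} identified a maximal class of valuations for the existence of Walrasian equilibria. Our question is similar, but ranges over all mechanisms with a given PoA. A conflict between guaranteed existence and a ratio below $2$ also appears in the different model of \cite{ABL26}.

The invariance behind our lower bound is a form of Maskin monotonicity \cite{Maskin99}. Letting the other agents set an agent's prices goes back to Hurwicz \cite{Hurwicz79} and Schmeidler \cite{Schmeidler80}. Formula \eqref{eq:kappa} minimizes a largest coalitional excess, as does the least core \cite{MPS79}. The use of $\mathrm{NP}\ne\mathrm{coNP}$ to rule out equilibria follows Roughgarden and Talgam-Cohen \cite{RT15}.

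\section{Preliminaries}\label{sec:prelim}

This section gives the non-existence example, the basic properties of the contention, and the inequality behind all our upper bounds.

\paragraph{Proportional mechanisms.}
Given bids $b_{ij}\ge0$, let $B_j=\sum_ib_{ij}$. The standard proportional mechanism allocates $d_{ij}=b_{ij}/B_j$ and charges the bids. The mechanism of \cite[Section~4]{Thang26} has the same allocation. With $r=(n-1)\epsilon\ge1$, evaluating the integral in its payment rule gives
\begin{equation}\label{eq:source}
p_{ij}=\frac1r\,(B_j-b_{ij})\,B_j^{\,r},\qquad\text{so that}\qquad \sum_ip_{ij}=\frac1\epsilon\,B_j^{1+r}.
\end{equation}

\begin{proposition}\label{prop:none}
Let $\frac1{n-1}\le\epsilon<1$. With one item and $n$ utility maximizers having $v_i(y)=y$ and $W_i\ge1$, the mechanism \eqref{eq:source} has no equilibrium.
\end{proposition}
\begin{proof}
We drop the item index. If all bids are zero, some agent has less than the whole item, and a positive bid gives it the whole item for free. So consider an equilibrium with $B>0$. An agent that bids zero has value zero and a positive payment, which violates \textsc{RoS}. Hence all bids are positive.

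All utilities are non-negative, and every bid with positive utility satisfies both constraints. Each bid is therefore an unconstrained maximizer of its agent's utility. The first-order condition $(B-b_i)(B^{-2}-B^{r-1})=0$ gives $B=1$. The total payment is then $1/\epsilon>1$, whereas the total value is $1$. This contradicts \textsc{RoS}.
\end{proof}

The fixed-point argument in \cite{Thang26} does not apply because the other agents' bids can make an agent's feasible set empty.

\paragraph{Contention.}
Exchanging the maxima over coalitions and allocations in \eqref{eq:kappa} gives
\begin{equation}\label{eq:gain}
G(d)=\max_{z}\ \sum_{i}\bigl(\ell_i(z_i)-\ell_i(d_i)\bigr)^+,
\end{equation}
where $z$ ranges over allocations. Hence $G$ is continuous and $\Opt-\LW(d)\le G(d)\le\Opt$. It follows that the minimum in \eqref{eq:kappa} is attained and lies in $[0,1]$. Handing out unused supply neither raises $G$ nor lowers $\LW$, so the minimum is attained at a complete allocation.

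\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] If the agents can be partitioned into $k$ groups, each with $\Opt(S)\ge\beta\cdot\Opt$, then $\kappa(I)\ge\beta-1/k$.
\item[(b)] If all agents have the same liquid valuation $\ell$, and $O_r=r\,\ell(\one/r)$, then
\[
\kappa(I)=\max_{1\le r\le n}\Bigl\{\frac{O_r}{O_n}-\frac rn\Bigr\}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) In any allocation $d$, some group $S$ holds at most $\LW(d)/k$ of the liquid welfare. Thus $G(d)/\LW(d)\ge\Opt(S)/\LW(d)-1/k\ge\beta-1/k$.

(b) By concavity, $\Opt(S)=O_r$ whenever $|S|=r$. In any allocation, the $r$ agents with the smallest liquid values hold at most an $r/n$ fraction of the liquid welfare. This gives the lower bound as in (a), and the equal split attains it.
\end{proof}

\paragraph{Deviations.}
The next lemma bounds the liquid value that an agent forgoes by the extra payment needed to obtain it. It holds for every mechanism and every $\rho_i$.

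\begin{lemma}\label{lem:dev}
Consider an equilibrium with outcome $(d,p)$. If agent $i$ has a deviation, feasible or not, with outcome $(y,q)$, then $\ell_i(y)-\ell_i(d_i)\le(q-p_i)^+$.
\end{lemma}
\begin{proof}
Suppose that $\ell_i(y)-\ell_i(d_i)>(q-p_i)^+$. Since $p_i\le\ell_i(d_i)$, we get $q\le p_i+(q-p_i)^+<\ell_i(y)$, so the deviation is feasible. Moreover $\ell_i(d_i)<\ell_i(y)\le W_i$, so $\ell_i(d_i)=v_i(d_i)$. Therefore
\[
v_i(y)-v_i(d_i)\ge\ell_i(y)-\ell_i(d_i)>(q-p_i)^+\ge\rho_i(q-p_i).
\]
The deviation is profitable, a contradiction.
\end{proof}

\paragraph{Outline of the analysis.}
For the lower bound, we take an equilibrium and a coalition attaining $G(d)$. We change the other agents so that they need almost no supply, yet behave as before. The gain of the coalition then becomes lost welfare. For the upper bound, the agents announce a bound on this gain, and the mechanism collects at least $1/\epsilon$ times the bound. Lemma~\ref{lem:dev} shows that the announced bound is valid in every equilibrium.

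\section{A Lower Bound for Every Market}\label{sec:lower}

Fix a mechanism $M$, a market $I$, and an equilibrium with outcome $(d,p)$. For $t\in(0,1)$, \emph{capping} agent $i$ means replacing its type by
\[
(v_i/t,\ p_i,\ \rho_i)\quad\text{if }p_i>0,
\qquad\qquad
(v_i,\ \min\{W_i,t\},\ \rho_i)\quad\text{if }p_i=0 .
\]
Since $p_i\le W_i$, capping keeps a market inside any closed class.

\begin{lemma}\label{lem:cap}
The message profile remains an equilibrium after any set of agents is capped.
\end{lemma}
\begin{proof}
The equilibrium condition of an agent involves only its own type, so consider one capped agent $i$. Its current outcome remains feasible. If $p_i=0$, its objective is unchanged and its feasible set has not grown, so it has no profitable deviation.

Let $p_i>0$, and let $(y,q)$ be the outcome of a deviation that is feasible for the new type. Then $q\le p_i$. Put $\Delta=v_i(y)-v_i(d_i)$. If $\Delta>0$, then $q\le p_i\le\ell_i(d_i)\le\ell_i(y)$, and the deviation is feasible and profitable for the old type. Hence $\Delta\le0$. We claim that
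\begin{equation}\label{eq:old}
\Delta-\rho_i(q-p_i)\le0 .
\end{equation}

\emph{Case 1: $q\le v_i(y)$.} As $q\le p_i\le W_i$, the deviation is feasible for the old type, and \eqref{eq:old} is the equilibrium condition.

\emph{Case 2: $q>v_i(y)$.} Then $v_i(y)-\rho_iq\le(1-\rho_i)q\le(1-\rho_i)p_i\le v_i(d_i)-\rho_ip_i$, which is \eqref{eq:old}.

The deviation changes the objective of the new type by $\Delta/t-\rho_i(q-p_i)$. Since $\Delta/t\le\Delta$, this is at most $0$ by \eqref{eq:old}.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $\cC$ be a closed class and let $I\in\cC$. Every mechanism $M$ that serves $I$ satisfies $\PoA_{\cC}(M)\ge1+\kappa(I)$.
\end{theorem}
\begin{proof}
Let $(d,p)$ be an equilibrium outcome in $I$. If $\LW(d)=0$, the PoA is infinite. Otherwise we prove that $\PoA_{\cC}(M)\ge1+G(d)/\LW(d)$, and we may assume $G(d)>0$. Let $S$ attain $G(d)$. Let $z$ be an allocation that attains $\Opt(S)$ and gives nothing to the agents outside $S$. Put
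\[
L=\sum_{i\in S}\ell_i(d_i),\qquad P=\sum_{i\notin S}p_i .
\]
Then $\Opt(S)=L+G(d)$, and $L+P\le\LW(d)$ by feasibility.

Cap all agents outside $S$ with parameter $t$. By Lemma~\ref{lem:cap}, $d$ is an equilibrium allocation of the new market. Its liquid welfare there is at most $L+P+nt$.

Now evaluate the allocation $(1-t)z+td$ in the new market. By concavity and non-negativity, the agents in $S$ obtain at least $(1-t)\Opt(S)$ in total. An agent $i\notin S$ with $p_i>0$ has value $v_i(td_i)/t\ge v_i(d_i)\ge p_i$, so it contributes its whole budget $p_i$. Hence
\[
\PoA_{\cC}(M)\ \ge\ \frac{(1-t)\bigl(L+G(d)\bigr)+P}{L+P+nt}.
\]
Let $t\to0$. If $L+P=0$, the right-hand side tends to infinity. Otherwise it tends to $1+G(d)/(L+P)\ge1+G(d)/\LW(d)$.
\end{proof}

\subparagraph{Remark.}
For $n$ identical linear agents without budgets, Lemma~\ref{lem:basic}(b) gives $\kappa=1-1/n$, and we recover the bound of \cite{CV21}. In linear markets, Theorem~\ref{thm:lower} also covers randomized mechanisms, provided that the constraints and the liquid welfare are evaluated at the expected allocation and payments.

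\subsection{Markets with many agents}

The guarantee of \cite{Thang26} improves as $n$ grows. We now show that, for fixed supply and bounded unit values, this is the regime in which nothing below $2$ is compatible with existence.

\begin{theorem}\label{thm:thick}
Fix $m$ and a constant $C$. Draw an infinite sequence of types independently from a distribution under which $v(y)\le C\sum_jy_j$ for all $y$, and $v\not\equiv0$ with positive probability. Let $I_n$ consist of the first $n$ agents. Then $\kappa(I_n)\to1$ almost surely.

Consequently, if $M_n$ are $n$-agent mechanisms with $\limsup_n\PoA(M_n)<2$, then almost surely $M_n$ has no equilibrium in $I_n$ for all sufficiently large $n$.
\end{theorem}
\begin{proof}
The optimum of $I_n$ is non-decreasing in $n$, is at most $Cm$, and is eventually positive almost surely. Its limit is unchanged by permuting finitely many agents. By the Hewitt--Savage zero--one law, the limit is almost surely equal to a constant $Z\in(0,Cm]$.

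Fix $k$ and group the agents by their index modulo $k$. Each group is an i.i.d.\ sequence with the same distribution as the whole sequence. So the optimum of its members among the first $n$ agents also tends to $Z$ almost surely. Lemma~\ref{lem:basic}(a) gives $\liminf_n\kappa(I_n)\ge1-1/k$ almost surely. This holds for every $k$, which proves the first claim. The second follows from Theorem~\ref{thm:lower}.
\end{proof}

The mechanisms $M_n$ may depend on the distribution. It also suffices that their PoA bound holds on a closed class containing the sampled markets, such as the linear markets when the sampled valuations are linear.

\section{Mechanism with the Largest Possible Domain}\label{sec:upper}

In this section we match Theorem~\ref{thm:lower} in all markets at once. A \emph{tariff} is a continuous non-decreasing function $T:[0,1]^m\to\Rp$. We use the proportional rule
\begin{equation}\label{eq:alloc}
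d_{ij}=\frac{b_{ij}}{\max\{1,B_j\}},
\end{equation}
which leaves unclaimed supply unsold. An agent's share is continuous in its bid, equals $0$ at bid $0$, and tends to $1$ as the bid grows. Hence each agent can obtain every bundle in $[0,1)^m$, whatever the others bid.

\subparagraph{Mechanism $M_\epsilon$.}
Fix $\epsilon>0$. Agent $i$ submits bids $b_i\in\Rp^m$, a tariff $T_{i+1}$ for the next agent (indices are modulo $n$), and a \emph{tip} $t_i>0$. The allocation is given by \eqref{eq:alloc}. The mechanism computes
\begin{equation}\label{eq:Gamma}
\Gamma=\max_z\sum_i\bigl(T_i(z_i)-T_i(d_i)\bigr)^+,
\qquad
F=\Bigl(\frac\Gamma\epsilon-\sum_iT_i(d_i)\Bigr)^+,
\end{equation}
where $z$ ranges over allocations. The payment of agent $i$ is the sum of three terms:
\begin{itemize}
\item the charge $T_i(d_i)$;
\item an equal share of the shortfall $F$, if $i$ is among the agents that submitted a tariff other than the zero function;
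\item the tip $t_i$, if $b_{ij}>0$ for some item with $B_j>1$.
\end{itemize}
If all tariffs are zero, then $F=0$. So the shortfall is always covered, and at every message profile
\begin{equation}\label{eq:revenue}
\epsilon\sum_ip_i\ge\Gamma .
\end{equation}
The tip serves only to break ties for agents whose constraints are tight.

\begin{lemma}\label{lem:poa}
$\PoA(M_\epsilon)\le1+\epsilon$.
\end{lemma}
\begin{proof}
Consider an equilibrium of any market. Agent $i$ does not control $T_i$. By submitting the zero tariff and a tip $t>0$, it can obtain any $y\in[0,1)^m$ for at most $T_i(y)+t$. Apply Lemma~\ref{lem:dev}, use $p_i\ge T_i(d_i)$, and let $t\to0$. We get
\[
\ell_i(y)-\ell_i(d_i)\le\bigl(T_i(y)-T_i(d_i)\bigr)^+ .
\]
By continuity this holds for all $y\in[0,1]^m$. Sum it over the bundles of an optimal allocation. By \eqref{eq:Gamma}, \eqref{eq:revenue} and feasibility,
\[
\Opt-\LW(d)\ \le\ \Gamma\ \le\ \epsilon\sum_ip_i\ \le\ \epsilon\,\LW(d).\qedhere
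\]
\end{proof}

\begin{lemma}\label{lem:exist}
$M_\epsilon$ serves every market $I$ with $\kappa(I)\le\epsilon$.
\end{lemma}
\begin{proof}
Let $d$ be a complete allocation with $G(d)\le\epsilon\,\LW(d)$. Consider the profile with $b_i=d_i$, $T_i=\ell_i$ and $t_i=1$ for all $i$. Every $B_j$ equals $1$, so the allocation is $d$ and no tip is paid. By \eqref{eq:gain} we have $\Gamma=G(d)$, so $F=0$. Each agent pays $p_i=\ell_i(d_i)$, which is feasible.

Suppose that agent $i$ deviates to a message with bids $b_i'$ and obtains $(y,q)$. It still faces the tariff $\ell_i$, so $q\ge\ell_i(y)$.

\emph{Case 1: $b'_{ij}>d_{ij}$ for some $j$.} Then $B_j>1$ and the agent pays its tip. Hence $q>\ell_i(y)$, and the deviation is infeasible.

\emph{Case 2: $b_i'\le d_i$.} Then $y=b_i'\le d_i$. The function $\varphi(u)=u-\rho_i\min\{W_i,u\}$ is non-decreasing, so
\[
v_i(y)-\rho_iq\le\varphi(v_i(y))\le\varphi(v_i(d_i))=v_i(d_i)-\rho_ip_i .
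\]
The deviation is not profitable.
\end{proof}

\begin{theorem}\label{thm:upper}
For every $\epsilon>0$, the mechanism $M_\epsilon$ has PoA at most $1+\epsilon$, and the following are equivalent for every market $I$:
\begin{enumerate}
\item[(i)] some mechanism with PoA at most $1+\epsilon$ serves $I$;
\item[(ii)] $\kappa(I)\le\epsilon$;
\item[(iii)] $M_\epsilon$ serves $I$.
\end{enumerate}
Moreover, let $\cC$ be a non-empty closed class of markets with $n$ agents and $m$ items. The infimum of $\PoA_{\cC}(M)$ over the mechanisms that serve all of $\cC$ is $1+\sup_{I\in\cC}\kappa(I)$.
\end{theorem}
\begin{proof}
Theorem~\ref{thm:lower} gives (i)$\Rightarrow$(ii), Lemma~\ref{lem:exist} gives (ii)$\Rightarrow$(iii), and Lemma~\ref{lem:poa} gives (iii)$\Rightarrow$(i). For the last claim, Theorem~\ref{thm:lower} is the lower bound. The upper bound follows by using $M_\epsilon$ with any positive $\epsilon\ge\sup_{I\in\cC}\kappa(I)$.
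\end{proof}

\subparagraph{Discussion.}
Suppose that all valuations vanish at $0$. We may then require $T(0)=0$ of every tariff without changing either proof. An agent that submits zero bids and the zero tariff now pays nothing, whatever the others do. For such valuations, unavoidable fees like those in \eqref{eq:source} therefore do not enlarge the set of markets that can be served with a given PoA.

\subsection{Diminishing returns}\label{sec:elastic}

We next give a class of markets in which almost full efficiency is compatible with existence. For $\eta\in(0,1)$, a valuation has \emph{elasticity at most $\eta$} if
\[
v(ty)\ge t^\eta v(y)\qquad\text{for all bundles $y$ and all }t\in(0,1].
\]
Examples are $(\sum_ja_jy_j)^\eta$ and $\sum_ja_jy_j^\eta$ with $a_j\ge0$. The same inequality then holds for $\min\{W,v\}$. Let $\mathcal E_\eta$ be the class of markets in which all valuations have this property. This class is closed. Define
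\[
c_\eta=\max_{0\le s\le1}\,\bigl(s^{1-\eta}-s\bigr)=\eta(1-\eta)^{(1-\eta)/\eta},
\]
where the maximum is attained at $s_\eta=(1-\eta)^{1/\eta}$.

We bound the contention using a competitive equilibrium in which agents may spend up to their liquid value. For prices $\lambda\in\Rp^m$, let $K_i(\lambda)=\{y\in[0,1]^m:\lambda\cdot y\le\ell_i(y)\}$.

\begin{lemma}\label{lem:market}
Let $I\in\mathcal E_\eta$ and $\sigma_1,\dots,\sigma_n\in[0,1]$. There are prices $\lambda\in\Rp^m$ and a complete allocation $d$ such that each $d_i$ maximizes $v_i(y)-\sigma_i\lambda\cdot y$ over $K_i(\lambda)$. Moreover, $v_i(d_i)>0$ unless $v_i\equiv0$.
\end{lemma}
\begin{proof}
We use Debreu's theorem \cite{Debreu52} in the following form. Suppose that each of finitely many players has a compact convex strategy set in a Euclidean space and a continuous payoff that is concave in its own strategy. Suppose also that its admissible strategies form a non-empty compact convex set that depends continuously on the others' strategies. Then there is a profile at which every player uses a best admissible strategy.

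Agents with $v_i\equiv0$ receive the zero bundle, which is optimal for them. For any other agent, any $\lambda$, and all small $t>0$,
\begin{equation}\label{eq:slater}
\ell_i(t\one)\ge t^\eta\ell_i(\one)>\lambda\cdot t\one .
\end{equation}
The set $K_i(\lambda)$ is thus non-empty, and it is compact and convex. The correspondence $K_i$ has a closed graph, so it is upper hemicontinuous. By \eqref{eq:slater} and concavity, the points satisfying the constraint strictly are dense in $K_i(\lambda)$, so it is also lower hemicontinuous.

Fix $C>\sum_i\ell_i(\one)$ and add a player who chooses $\lambda\in[0,C]^m$ to maximize $\sum_j\lambda_j(\sum_id_{ij}-1)$. Take a profile given by Debreu's theorem. If $\sum_id_{ij}>1$ for some $j$, then $\lambda_j=C$ and $\sum_i\lambda\cdot d_i>C$, contradicting $d_i\in K_i(\lambda)$ for all $i$. If $\sum_id_{ij}<1$, then $\lambda_j=0$, and we give the remainder of item $j$ to any agent. This preserves the optimality of that agent's bundle.

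Finally, if $v_i\not\equiv0$, the bundle $t\one$ in \eqref{eq:slater} is admissible and has a positive payoff. Hence $v_i(d_i)>0$.
\end{proof}

\begin{theorem}\label{thm:elastic}
Let $\eta\in(0,1)$. For all $n$ and $m$, the mechanism $M_{c_\eta}$ serves every market in $\mathcal E_\eta$ and has PoA at most $1+c_\eta$. Every mechanism $M$ that serves all markets in $\mathcal E_\eta$ with $n$ agents and $m$ items satisfies
\[
\PoA_{\mathcal E_\eta}(M)\ \ge\ 1+\max_{1\le r\le n}\Bigl\{\Bigl(\frac rn\Bigr)^{1-\eta}-\frac rn\Bigr\}\ \ge\ 1+c_\eta-\frac1n .
\]
\end{theorem}
\begin{proof}
For the first claim, it suffices by Theorem~\ref{thm:upper} to show that $\kappa(I)\le c_\eta$ for $I\in\mathcal E_\eta$. Apply Lemma~\ref{lem:market} with all $\sigma_i=0$. Write $u_i=\ell_i(d_i)$ and $U=\LW(d)>0$. Since $d$ is complete, $\lambda\cdot\one=\sum_i\lambda\cdot d_i\le U$.

If $\lambda\cdot y\le u_i$, then $\ell_i(y)\le u_i$. Indeed, otherwise $y\in K_i(\lambda)$ and $v_i(y)>v_i(d_i)$. Now let $\ell_i(y)>u_i$. Then $v_i\not\equiv0$ and $\lambda\cdot y>u_i>0$. Applying the preceding observation to $ty$ with $t=u_i/(\lambda\cdot y)$ gives $t^\eta\ell_i(y)\le\ell_i(ty)\le u_i$. That is,
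\[
\ell_i(y)\le u_i^{1-\eta}(\lambda\cdot y)^\eta .
\]
For an allocation $z$, let $S=\{i:\ell_i(z_i)>u_i\}$ and $s=\sum_{i\in S}u_i/U$. By H\"older's inequality,
\[
\sum_{i\in S}\bigl(\ell_i(z_i)-u_i\bigr)\le\Bigl(\sum_{i\in S}u_i\Bigr)^{1-\eta}\Bigl(\sum_{i\in S}\lambda\cdot z_i\Bigr)^{\eta}-sU\le\bigl(s^{1-\eta}-s\bigr)U\le c_\eta U .
\]
By \eqref{eq:gain}, $G(d)\le c_\eta\LW(d)$.

For the lower bound, take $n$ agents with $v_i(y)=y_1^\eta$ and no budgets. In Lemma~\ref{lem:basic}(b) we have $O_r=r^{1-\eta}$, and Theorem~\ref{thm:lower} gives the first inequality. The choice $r=\lceil s_\eta n\rceil$ gives the second.
\end{proof}

For example, if $\eta=1/2$ and $4$ divides $n$, the optimal PoA is exactly $5/4$.

\subparagraph{Remark.}
The standard proportional mechanism does not achieve $1+O(\eta)$ on $\mathcal E_\eta$. Take one item and two agents. The first is a utility maximizer with $v_1(y)=\eta^{-\eta}y^\eta/(1-\eta)$ and no budget. The second is a valuation maximizer with $v_2(y)=Ky^\eta$, $K\ge1$, and budget $1-\eta$. The bids $(\eta,1-\eta)$ form an equilibrium: the concave utility of the first agent has derivative zero, and the second spends its budget. As $K\to\infty$, the ratio $\Opt/\LW$ tends to
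\[
1+\frac{\eta^{-\eta}-1}{1+(1-\eta)^2}\ \ge\ 1+\frac\eta2\ln\frac1\eta .
\]

\subsection{A modified mechanism}

On $\mathcal E_\eta$ we can obtain PoA $1+\eta$ with independent auctions, as in \cite{Thang26}, and one extra number per bid. The mechanism again has a fee that does not depend on the agent's own bid. In the equilibrium that we construct, this fee is proportional to the agent's share, so small agents can afford it.

\subparagraph{Mechanism $M'_\epsilon$.}
Fix $\epsilon\in(0,1)$. On each item $j$, agent $i$ submits a bid $b_{ij}\ge0$ and a price quote $\pi_{ij}\ge0$. The allocation is given by \eqref{eq:alloc}. Agent $i$ is charged
\[
a_{ij}=\Bigl(\max_{k\ne i}\pi_{kj}\Bigr)\cdot\Bigl[\epsilon\,d_{ij}+(1-\epsilon)\Bigl(1-\sum_{k\ne i}b_{kj}\Bigr)^+\Bigr].
\]
In addition, the agents with the highest quote $\Lambda_j=\max_k\pi_{kj}$ share the shortfall $(\Lambda_j-\sum_ia_{ij})^+$ equally.

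\begin{theorem}\label{thm:modified}
The mechanism $M'_\epsilon$ has PoA at most $1+\epsilon$ over all markets, and it serves every market in $\mathcal E_\epsilon$.
\end{theorem}
\begin{proof}
\emph{Efficiency.} Consider an equilibrium. An agent that quotes zero on every item pays no shortfall. So agent $i$ can obtain any $y\in[0,1)^m$ for at most $p_i+\epsilon\,\Lambda\cdot y$. By Lemma~\ref{lem:dev} and continuity, $\ell_i(y)-\ell_i(d_i)\le\epsilon\,\Lambda\cdot y$ for every bundle $y$. Item $j$ raises at least $\Lambda_j$. Summing over an optimal allocation gives
\[
\Opt-\LW(d)\le\epsilon\sum_j\Lambda_j\le\epsilon\sum_ip_i\le\epsilon\,\LW(d).
\]

\emph{Existence.} Take $(\lambda,d)$ from Lemma~\ref{lem:market} with $\eta=\epsilon$ and $\sigma_i=\epsilon\rho_i$. Let each agent bid $d_i$ and quote $\lambda$. Then $a_{ij}=\lambda_jd_{ij}$, there is no shortfall, and $p_i=\lambda\cdot d_i\le\ell_i(d_i)$.

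A deviation that gives agent $i$ the bundle $y$ costs at least $T(y)=\epsilon\,\lambda\cdot y+(1-\epsilon)p_i$. Suppose that it is feasible and profitable, and let $f(x)=v_i(x)-\epsilon\rho_i\,\lambda\cdot x$. Then
\[
T(y)\le\ell_i(y)\qquad\text{and}\qquad f(y)>f(d_i).
\]
Since $d_i$ maximizes $f$ on $K_i(\lambda)$, we have $\lambda\cdot y>\ell_i(y)\ge T(y)$, and hence $\lambda\cdot y>p_i$.

By concavity, $f>f(d_i)$ on the whole segment from $d_i$ to $y$, except at $d_i$. These points lie outside $K_i(\lambda)$, so the constraint is tight at $d_i$, that is, $p_i=\ell_i(d_i)$. Now $\ell_i(y)\ge T(y)>p_i$, which implies $p_i=v_i(d_i)<W_i$ and $v_i\not\equiv0$. By Lemma~\ref{lem:market}, $p_i>0$.

Put $r=\lambda\cdot y/p_i>1$. By the elasticity bound and the strict inequality $r^\epsilon<1+\epsilon(r-1)$,
\[
v_i(y/r)\ge r^{-\epsilon}v_i(y)\ge r^{-\epsilon}T(y)=r^{-\epsilon}\bigl(1+\epsilon(r-1)\bigr)p_i>p_i=v_i(d_i).
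\]
As $\lambda\cdot(y/r)=p_i<W_i$, the bundle $y/r$ belongs to $K_i(\lambda)$ and satisfies $f(y/r)>f(d_i)$. This contradicts the choice of $d_i$.
\end{proof}

\section{Complexity of the Largest Domain}\label{sec:hard}

By Theorem~\ref{thm:lower}, an equilibrium of a mechanism with small PoA certifies that the market has small contention. In this section we show that efficiently checkable certificates are unlikely to exist in general, and that linear markets behave better.

A \emph{Leontief market} has valuations of the form $v_i(y)=\min_{j\in A_i}v_{ij}y_j$, where $A_i$ is a non-empty set of items and $v_{ij}>0$. These markets form a closed class. In computational statements, all numbers are rational.

We use the following theorem of Guruswami and Lee \cite{GL18}. For all integers $Q,k\ge2$ and every $\gamma>0$, it is NP-hard to distinguish the following two cases for a given $Qk$-uniform hypergraph.
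\begin{itemize}
\item[] \textsc{Yes}: the vertices can be colored with $k$ colors so that every hyperedge contains at least $Q-1$ vertices of each color.
\item[] \textsc{No}: every set with at least a $\gamma$ fraction of the vertices contains a hyperedge.
\end{itemize}

\begin{theorem}\label{thm:hard}
For every constant $\delta\in(0,1/2)$, it is NP-hard to distinguish Leontief markets with $\kappa(I)\ge1-\delta$ \textup{(\textsc{Yes})} from those with $\kappa(I)\le\delta$ \textup{(\textsc{No})}.
\end{theorem}
\begin{proof}
Choose an integer $k\ge2/\delta$, and put $Q=k^2$, $R=Qk$ and $\gamma=\delta/R$. Replace the given hypergraph by $k$ disjoint copies of it. This preserves the \textsc{No} case. In the \textsc{Yes} case, shifting the colors cyclically from copy to copy makes all color classes equally large.

Create an agent for each of the $n$ vertices, an item for each hyperedge, and one further item $0$. Agent $i$ has $W_i=R$, $\rho_i=0$, and
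\[
v_i(y)=\min\bigl(\{n\,y_0\}\cup\{R\,y_e: e\ni i\}\bigr).
\]
Item $0$ forces $\Opt\le n$. Let $d$ divide item $0$ equally among all agents, and each hyperedge equally among its $R$ vertices. Then $\ell_i(d_i)=1$ for all $i$, so $\Opt=\LW(d)=n$.

\emph{The \textsc{No} case.} For any allocation $z$, the set $\{i:\ell_i(z_i)>1\}$ contains no hyperedge $e$, since each of its $R$ vertices would need more than $1/R$ of item $e$. So the set has fewer than $\gamma n$ members, and each gains at most $R$. By \eqref{eq:gain}, $G(d)\le\gamma nR=\delta n$.

\emph{The \textsc{Yes} case.} A color class $S$ has $n/k$ members. It meets each hyperedge in at most $R-(k-1)(Q-1)=Q+k-1$ vertices. Give each member $k/n$ of item $0$ and $1/(Q+k-1)$ of each of its hyperedges. Each member then has liquid value at least $Qk/(Q+k-1)$. Hence
\[
\Opt(S)\ge\frac{Q}{Q+k-1}\,n\ge\Bigl(1-\frac1k\Bigr)n .
\]
Lemma~\ref{lem:basic}(a) gives $\kappa(I)\ge1-2/k\ge1-\delta$.
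\end{proof}

Call a family of mechanisms, one for each pair $(n,m)$, \emph{verifiable} if the set of Leontief markets that it serves is in NP. This holds if every served Leontief market has an equilibrium with a polynomial-size description that can be checked in polynomial time.

\begin{corollary}\label{cor:hard}
Let $\delta\in(0,1/2)$ and assume $\mathrm{NP}\ne\mathrm{coNP}$. Every verifiable family of mechanisms with PoA less than $2-\delta$ on Leontief markets fails to serve some Leontief market of contention at most $\delta$.
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:lower}, the family serves no \textsc{Yes} instance of Theorem~\ref{thm:hard}. If it served every \textsc{No} instance, then a coNP-complete problem would reduce to a set in NP.
\end{proof}

\paragraph{Linear markets.}
For linear valuations, a linear program approximates the gain within a factor $4$. The proof adapts the random-cut argument for maximum directed cut.

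\begin{proposition}\label{prop:linear}
For every rational $\epsilon>0$, there is a mechanism with PoA at most $1+\epsilon$ that serves every linear market with $\kappa(I)\le\epsilon/4$. Each message consists of $2m+2$ numbers, and the outcome is computable in polynomial time.
\end{proposition}
\begin{proof}
In $M_\epsilon$, allow only tariffs of the form $T_i(y)=\min\{w_i,a_i\cdot y\}$ with $w_i\ge0$ and $a_i\in\Rp^m$. These include the liquid valuations of a linear market. Replace $\Gamma$ by
\[
\Gamma'=\max_z\sum_i\phi_i\bigl((\one-d_i)\circ z_i\bigr),
\qquad
\phi_i(x)=T_i(d_i+x)-T_i(d_i)=\min\bigl\{(w_i-a_i\cdot d_i)^+,\ a_i\cdot x\bigr\},
\]
where $z$ ranges over allocations and $\circ$ is the coordinatewise product. This is the value of a linear program. The bundle $d_i+(\one-d_i)\circ z_i$ dominates both $d_i$ and $z_i$, so $\Gamma'\ge\Gamma$. Thus \eqref{eq:revenue} and Lemma~\ref{lem:poa} remain valid.

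We claim that $\Gamma'\le4\Gamma$ when $d$ is complete. Let $z$ attain $\Gamma'$. For a set $S$ of agents, let $r^S=\sum_{k\notin S}d_k$. The bundles $d_i+r^S\circ z_i$ for $i\in S$ fit within the supply, so
\[
\Gamma\ge\sum_{i\in S}\phi_i(r^S\circ z_i).
\]
Choose $S$ uniformly at random and condition on $i\in S$. The set $S'$ formed by $i$ and the agents outside $S$ has the same conditional distribution as $S$, and $r^S+r^{S'}=\one-d_i$. Since $\phi_i$ is subadditive, the conditional expectation of $\phi_i(r^S\circ z_i)$ is at least $\frac12\phi_i((\one-d_i)\circ z_i)$. The event $i\in S$ has probability $\frac12$, and the claim follows.

If $\kappa(I)\le\epsilon/4$, take a complete $d$ with $G(d)\le\frac\epsilon4\LW(d)$. The profile in the proof of Lemma~\ref{lem:exist} then has $\Gamma'\le\epsilon\,\LW(d)$ and no shortfall. The rest of that proof is unchanged.
\end{proof}

\section{Conclusion}

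We characterized the auto-bidding markets in which a mechanism with PoA at most $1+\epsilon$ can have a pure equilibrium: they are the markets of contention at most $\epsilon$, and one mechanism serves them all. With fixed supply and i.i.d.\ agents of bounded unit value, the best PoA compatible with existence tends to $2$ as agents are added. Guarantees close to $1$ are possible, with existence, when valuations have small elasticity.

Our mechanisms are designed for equilibria under complete information, and we make no claim about whether bidding dynamics reach them. Two questions remain open. The first is to characterize the markets that can be served by independent auctions with one scalar bid per item. The second is whether independent auctions can attain the optimal bound $1+c_\eta$ of Theorem~\ref{thm:elastic}.

\end{document}
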